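\documentclass{autart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nn}{\mathbf{n}}


\begin{document}

\begin{frontmatter}

\title{Contraction of bimodal Filippov systems via layer norms, with a converse for nondegenerate periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
contraction theory \sep incremental stability \sep sliding modes \sep regularization \sep converse theorems
\end{keyword}

\begin{abstract}
We give three pointwise conditions for incremental exponential stability of a bimodal Filippov system. They use a norm that may depend on time, on the state and on the parameter of Filippov's convex combination. A constant norm recovers the criterion of Fiore, Hogan and di Bernardo. We then prove a converse for time-periodic systems near a compact, connected, forward-invariant set, assuming that on the switching manifold the two vector fields are nowhere both equal and tangent to it. In this setting three properties are equivalent and have the same supremum of rates: the pointwise conditions, incremental exponential stability that persists under small inputs, and the same stability for the Sotomayor--Teixeira regularization, uniformly in the layer width. Sliding and tangencies of any order are allowed. If moreover the system is autonomous and neither vector field vanishes on the switching manifold, the equivalence holds without inputs. Examples show that neither of the two hypotheses on the vector fields can be omitted.
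\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A system is incrementally stable when its trajectories approach one another, whatever their common long-term behaviour may be \citep{angeli}. Contraction theory reduces this property to a pointwise inequality on the Jacobian \citep{lohmiller,russo,forni}. For smooth systems, under suitable boundedness assumptions, the reduction loses nothing once the metric is allowed to vary \citep{andrieu,wu}.

We ask whether the same is true when the vector field jumps between two modes $f^+$ and $f^-$ across a hypersurface $\Sigma=\{H=0\}$. Such systems model dry friction, relays and sliding mode controllers \citep{filippov,bbck}. Their solutions may cross $\Sigma$, slide along it, or touch it infinitely often in finite time, and the flow is in general neither invertible nor differentiable.

Sufficient conditions are known for piecewise affine (PWA) systems \citep{pavlov}, for continuous piecewise smooth systems \citep{dlr} and for planar systems with sliding \citep{dl}. Our starting point is the theorem of \citet{fiore}, obtained by regularization. It requires that, in one fixed norm, both modes be contracting and the matrix measure of $(f^+-f^-)\nabla H$ vanish on $\Sigma$. \citet{liu} extended these sufficient conditions, in a fixed Euclidean norm, to several switching manifolds, and \citet{stiefenhofer} used scalar weights that are continuous across $\Sigma$. For hybrid systems, \citet{burden} allow a different norm in each mode and prove a converse for contraction in the associated distance, but they exclude sliding and grazing. To our knowledge, no converse is available that constructs a metric from incremental stability in the presence of sliding. Nor has it been determined when the regularization method is bound to succeed.

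In this paper we let the norm depend also on the parameter $\lambda$ in $\lambda f^++(1-\lambda)f^-$, and obtain the following results.
\begin{itemize}
\item One inequality for each mode and one on $\Sigma$ imply uniqueness of solutions and incremental exponential stability in a forward-invariant $K$-reachable set (Theorem~\ref{thm:suff}). This contains the criterion of \citet{fiore}. It also applies to systems with expanding modes, and to jumps that violate their condition in every norm.
\item Consider a periodic system near a compact, connected, forward-invariant set, and suppose that $f^+$ and $f^-$ are nowhere on $\Sigma$ both equal and tangent to it. Then the inequalities are \emph{necessary and sufficient} for incremental exponential stability that persists under small inputs. So is the corresponding property of the regularized systems, and the suprema of the rates agree (Theorem~\ref{thm:conv}).
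\item If in addition the system is autonomous and $f^\pm\neq0$ on $\Sigma$, the same holds for plain incremental exponential stability (Theorem~\ref{thm:aut}).
\end{itemize}

The main difficulty is in the converse. Near a tangency, the linearized regularized flow has many limits that are not derivatives of the Filippov flow. We write the linearization as an average of products of oblique projections, placed at the points of a Poisson process. We then approximate the relevant products by true derivatives of the Filippov flow under small inputs.

Several ingredients come from elsewhere. Treating $\lambda$ as a variable on $\Sigma$ is the switching-layer viewpoint described by \citet{novaes}. Regularization by convolution is studied by \citet{buzzi}, and oblique projections describe derivatives of reflected dynamics in \citet{lipshutz}. The link between robustness and converse Lyapunov theorems is classical \citep{teel}. So is the construction of Lipschitz Lyapunov functions by penalizing the total error of pseudo-orbits; see \citet{fathi}.

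\section{Mathematical preliminaries and background}
\label{sec:background}

\subsection{Matrix measures and generalized derivatives}
We fix a norm $|\cdot|$ on $\RR^n$, with induced norm $\|\cdot\|$ and matrix measure $\mu(A)=\lim_{r\downarrow0}(\|I+rA\|-1)/r$. The open $r$-neighbourhood of a set $\cC$ is denoted by $\cC_r$. For a locally Lipschitz function $N$, let
\[
N^\circ(z;\zeta)=\limsup_{z'\to z,\ r\downarrow0}\frac{N(z'+r\zeta)-N(z')}{r}.
\]
This derivative is upper semicontinuous in $(z,\zeta)$, sublinear in $\zeta$, and bounded by the local Lipschitz constant times the length of $\zeta$. For convex $N$ it is the usual directional derivative \citep[Ch.~2]{clarke}. Along an absolutely continuous curve, $\frac{d}{dt}N(z)\le N^\circ(z;\dot z)$ almost everywhere (a.e.).

\subsection{Filippov systems}
Let $U\subseteq\RR^n$ be open, let $f^\pm\in C^1(\RR\times U,\RR^n)$, and let $0$ be a regular value of $H\in C^\infty(U)$. Put $\Sigma=\{H=0\}$ and $\cS^\pm=\{\pm H>0\}$, and let $f=f^\pm$ on $\cS^\pm$. Gradients are row vectors and $D$ is the Jacobian in $x$. We write
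\[
f_\lambda=\lambda f^++(1-\lambda)f^-,\qquad \Delta f=f^+-f^-,
\]
\[
a_\lambda=\nabla H f_\lambda,\qquad a^\pm=\nabla Hf^\pm,\qquad \Delta a=a^+-a^-,
\]
\[
\cG=(\bar\cS^-\times\{0\})\cup(\Sigma\times[0,1])\cup(\bar\cS^+\times\{1\}).
\]
A Filippov solution with bounded measurable input $u$ is an absolutely continuous function $x$ such that, for some measurable $\lambda$,
\begin{equation}
\label{eq:sys}
\dot x=f_{\lambda(t)}(t,x)+u(t),\qquad (x(t),\lambda(t))\in\cG\quad\text{a.e.}
\end{equation}
Solutions exist locally and can be continued while they stay in a compact subset of $U$ \citep{filippov}. We do not assume that they are unique. Unless an input is mentioned, $u=0$. A set is \emph{forward invariant} if all solutions starting in it exist and remain in it at all later times. The system is \emph{periodic} if $f^\pm$ have a common period in $t$. This includes autonomous systems.

We use one classical fact on linearization \citep{filippov,bbck}. When a solution crosses from $\cS^-$ to $\cS^+$ at a point where $a^\pm>0$, its variation is multiplied by the \emph{saltation matrix}. This matrix fixes the vectors tangent to $\Sigma$ and maps $f^-$ to $f^+$. The opposite crossing is symmetric.

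\subsection{Incremental stability and contraction theory}
We are interested in the estimate
\begin{equation}
\label{eq:ies}
|x(t)-y(t)|\le Ke^{-c(t-t_0)}|x(t_0)-y(t_0)|,\qquad t\ge t_0 .
\end{equation}
\begin{definition}
System \eqref{eq:sys} is \emph{incrementally exponentially stable (IES) near} a compact set $\cC$, with rate $c>0$, if there are an open set $V\supset\cC$ and $K\geq1$ such that all solutions starting in $V$, at any time $t_0$, exist for $t\ge t_0$ and satisfy \eqref{eq:ies}. It is \emph{robustly IES near} $\cC$ if, for some $\delta>0$, this holds with the same $V$ and $K$ whenever the two solutions have a common input with $\|u\|_\infty\le\delta$.
\end{definition}
A set $\cC$ is \emph{$K$-reachable} if any $x_0,y_0\in\cC$ are joined by a $C^1$ curve $\gamma:[0,1]\to\cC$ with $|\gamma'|\le K|x_0-y_0|$ \citep{russo}. The result that we improve reads as follows.
\begin{theorem}
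\label{thm:fiore}
\citep{fiore} Let \eqref{eq:sys} be autonomous with right-unique solutions, and let $\cC$ be forward invariant and $K$-reachable. If $\mu(Df^\pm)\le-c<0$ on $\bar\cS^\pm$ and $\mu(\Delta f\,\nabla H)=0$ on $\Sigma$, then \eqref{eq:ies} holds in $\cC$.
\end{theorem}

\subsection{Regularization}
A \emph{transition function} is a function $\alpha\in C^1(\RR)$ with $\alpha=0$ on $(-\infty,-1]$, $\alpha=1$ on $[1,\infty)$ and $\alpha'>0$ on $(-1,1)$. The regularization of \citet{st} is
\begin{equation}
\label{eq:st}
f_\varepsilon(t,x)=f_{\alpha(H(x)/\varepsilon)}(t,x).
\end{equation}
We also need an average in the normal direction. Let $\varrho\in C^\infty(U)$ have the sign of $H$ and equal the signed Euclidean distance to $\Sigma$ near $\Sigma$. With $\nn=\nabla\varrho^T$, set
\begin{equation}
\label{eq:conv}
g_\varepsilon(t,x)=\int_{-1}^1f\big(t,x-\varepsilon s\,\nn(x)\big)\,\alpha'(s)\,ds .
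\end{equation}
This is defined on any given compact set when $\varepsilon$ is small. Near $\Sigma$ we have $\varrho(x-\varepsilon s\nn)=\varrho(x)-\varepsilon s$. Splitting the integral at $s=\varrho/\varepsilon$ shows that $g_\varepsilon$ is $C^1$ and that, with $\lambda=\alpha(\varrho/\varepsilon)$,
\begin{equation}
\label{eq:jac}
g_\varepsilon=f_\lambda+O(\varepsilon),\qquad
Dg_\varepsilon=Df_\lambda+\frac{\alpha'(\varrho/\varepsilon)}{\varepsilon}\,\Delta f(t,x-\varrho\nn)\,\nn^T+o(1),
\end{equation}
uniformly on compact sets. The singular term involves only values of $\Delta f$ on $\Sigma$.

Let $\tilde f_\varepsilon$ stand for either $f_\varepsilon$ or $g_\varepsilon$, and consider
\begin{equation}
\label{eq:reg}
\dot z=\tilde f_\varepsilon(t,z)+u(t).
\end{equation}
We call the regularization (robustly) IES near $\cC$ with rate $c$ if \eqref{eq:reg} is so for all small $\varepsilon$, with $V$, $K$ and $\delta$ independent of $\varepsilon$. Let $\Phi(t,s)$ be the transition matrix of the variational equation along a solution of \eqref{eq:reg}. The next two lemmas draw consequences from the bound
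\begin{equation}
\label{eq:B}
\|\Phi(t,s)\|\le Ke^{-c(t-s)}\quad\text{whenever the solution lies in $V$ on $[s,t]$,}
\end{equation}
where $V\subseteq U$ is open and $K\ge1$.

\begin{lemma}
\label{lem:tube}
Fix $u$ and suppose that \eqref{eq:B} holds for $t_0\le s\le t\le t_1$ and all small $\varepsilon$, with $c\in\RR$.
\begin{enumerate}
\item[(i)] Let $z$ be Lipschitz with $\dot z=\tilde f_\varepsilon(t,z)+u+d$, and let $V$ contain the closed balls of radius $r$ about the points $z(t)$. Suppose that on $[t_0,t_1]$
\[
R(t):=Ke^{-c(t-t_0)}|y_0-z(t_0)|+K\int_{t_0}^te^{-c(t-s)}|d(s)|\,ds<r .
\]
Then the solution $y$ of \eqref{eq:reg} with $y(t_0)=y_0$ exists on $[t_0,t_1]$, and $|y-z|\le R$.
\item[(ii)] Every solution of \eqref{eq:sys} that lies in $V$ on $[t_0,t_1]$ is the uniform limit of the solutions of \eqref{eq:reg} with the same initial value.
\end{enumerate}
\end{lemma}
\begin{pf*}{Proof.}
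(i) Let $z^\sigma$ solve \eqref{eq:reg} on $[\sigma,t_1]$ with $z^\sigma(\sigma)=z(\sigma)$. Decrease $\sigma$ from $t_1$ to $t_0$, and then move the initial point along the segment from $z(t_0)$ to $y_0$. While these solutions stay in the balls, \eqref{eq:B} and the Alekseev--Gr\"obner identity $\partial_\sigma z^\sigma(t)=\Phi(t,\sigma)d(\sigma)$ keep them within $R(t)<r$ of $z(t)$. By continuous dependence they never leave the balls.

(ii) Let $(x,\lambda)$ satisfy \eqref{eq:sys}. In the case of $f_\varepsilon$, read $H$ for $\varrho$. Take a smooth vector field $q$ with $\nabla\varrho\,q=1$ on $\Sigma$ and a smooth function $\sigma(t)$, and put $z=x+\varepsilon\sigma q(x)$. Then $\varrho(z)/\varepsilon$ tends to $\sigma$ when $x\in\Sigma$, and to $\pm\infty$ when $x\in\cS^\pm$. By dominated convergence, the term $d$ in (i) satisfies
\[
\limsup_{\varepsilon\to0}\int|d|\le\int|\lambda-\alpha(\sigma)|\,|\Delta f(t,x)|\,dt .
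\]
The right side can be made arbitrarily small by the choice of $\sigma$. Now apply (i).
\end{pf*}

\begin{lemma}
\label{lem:transfer}
Let \eqref{eq:sys} be periodic, and let $\cC\subset V$ be compact, connected and forward invariant. Suppose that \eqref{eq:B} holds with $c>0$ for all small $\varepsilon$ and all inputs with $\|u\|_\infty\le\delta$, where $\delta\ge0$. Then the regularization and \eqref{eq:sys} are IES near $\cC$ with rate $c$, and robustly so if $\delta>0$.
\end{lemma}
\begin{pf*}{Proof.}
Choose $T$ with $Ke^{-cT}\le1/2$ and $r$ with $\cC_{(K+2)r}\subset V$. As $\varepsilon$ and $\|u\|_\infty$ tend to zero, uniform limits of solutions of \eqref{eq:reg} solve \eqref{eq:sys} with $u=0$, as one sees by taking a weak-$*$ limit of the weights $\lambda$. By compactness, periodicity and invariance, solutions of \eqref{eq:reg} from $\cC$ therefore stay in $\cC_{r/2}$ for a time $T$, once $\varepsilon$ and $\|u\|_\infty$ are small. By Lemma~\ref{lem:tube}(i), solutions from $\cC_r$ stay in $\cC_{(K+1)r}$ for a time $T$ and then lie in $\cC_r$ again. Hence they stay in $\cC_{(K+1)r}$ forever.

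Since $\cC$ is compact and connected, there is $K'$ such that any $x_0,y_0\in\cC_{r/2}$ are joined in $\cC_r$ by a polygonal path of length at most $K'|x_0-y_0|$. Integrating \eqref{eq:B} along this path gives \eqref{eq:ies} for \eqref{eq:reg}, with constant $KK'$. By Lemma~\ref{lem:tube}(ii), solutions of \eqref{eq:sys} from $\cC_{r/2}$ cannot leave the closure of $\cC_{(K+1)r}$, and they inherit the estimate.
\end{pf*}

\section{Contracting Filippov systems}
\label{sec:main}
This section contains the three main results. We first prove sufficiency, and then state and prove the two converse theorems.

\subsection{Sufficient conditions}
\begin{definition}
\label{def:layer}
Let $W\subseteq U$ be open. A \emph{layer norm} on $W$ is a locally Lipschitz function $N(t,x,\lambda,v)$, defined for $t\in\RR$, $v\in\RR^n$ and $(x,\lambda)$ in an open neighbourhood of $\cG\cap(W\times\RR)$. It is required to be a norm in $v$ and to satisfy $m_1|v|\le N\le m_2|v|$ over $\cG\cap(W\times\RR)$, with constants $m_1,m_2>0$. For real numbers $\nu$ and $w$, put
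\[
\dot N_{\nu,w}=N^\circ\Big((t,x,\lambda,v);\ \big(1,\ f_\lambda,\ \nu(a_\lambda+w),\ (Df_\lambda+\nu\,\Delta f\,\nabla H)v\big)\Big).
\]
We say that $N$ \emph{has rate} $c\in\RR$ if there is $\kappa>0$ such that, for all $t$, all $v$ and all $x\in W$,
\begin{align}
\dot N_{0,0}&\le-cN &&\text{if }x\in\bar\cS^+,\ \lambda=1,\label{eq:c1}\\
\dot N_{0,0}&\le-cN &&\text{if }x\in\bar\cS^-,\ \lambda=0,\label{eq:c2}\\
\dot N_{\nu,w}&\le-cN &&\text{if }x\in\Sigma,\ 0<\lambda<1,\ \nu\ge\kappa,\ |w|\le1/\kappa.\label{eq:c3}
\end{align}
\end{definition}
Here $\nu$ represents the slope of the transition across the layer, and $w$ a small error in the normal velocity. The conditions involve neither the sliding vector field nor a division of $\Sigma$ into regions.

\begin{theorem}
\label{thm:suff}
Suppose that there is a layer norm on $W$ with rate $c$. Let $\cC\subseteq W$ be $K$-reachable, and let all solutions from $\cC$ exist and remain in $W$ at all later times, as they do if $\cC$ is forward invariant. Then these solutions are unique in forward time and satisfy \eqref{eq:ies} with constant $Km_2/m_1$ and rate $c$.
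\end{theorem}

\begin{remark}
If $N=|\Theta(t,x,\lambda)v|$ with $\Theta$ an invertible $C^1$ matrix, then
\[
\dot N_{\nu,w}\le\mu\Big(\big[\dot\Theta+\Theta(Df_\lambda+\nu\Delta f\nabla H)\big]\Theta^{-1}\Big)N,
\]
where $\dot\Theta=\partial_t\Theta+\partial_x\Theta\,f_\lambda+\nu(a_\lambda+w)\partial_\lambda\Theta$. Taking $\Theta=I$ and $W=U$, and using the sublinearity of $\mu$, we recover Theorem~\ref{thm:fiore} with the same constants and without the uniqueness hypothesis.
\end{remark}

The proof rests on the following estimate.
\begin{lemma}
\label{lem:var}
Let $N$ be a layer norm on $W$ with rate $c$, let $V$ be open with compact closure in $W$, and let $\eta>0$. On any compact time interval, for small enough $\varepsilon$ and $\|u\|_\infty$, the field $g_\varepsilon$ satisfies \eqref{eq:B} with constant $(1+\eta)m_2/m_1$ and rate $c-\eta$. If the system and $N$ have a common period, this holds on the whole time axis.
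\end{lemma}
\begin{pf*}{Proof.}
Let $z$ be a solution in $V$ and $v$ a variation along it. We collapse the layer onto $\Sigma$ by setting
\[
\theta=\max\{-\varepsilon,\min\{\varrho(z),\varepsilon\}\},\qquad y=z-\theta\,\nn(z),\qquad\lambda=\alpha(\theta/\varepsilon).
\]
Then $(y,\lambda)\in\cG$. If $|\varrho(z)|<\varepsilon$, then $y\in\Sigma$ and $\nn(z)^T=\nabla H(y)/|\nabla H(y)|_2$. In this case put $\nu=\alpha'(\theta/\varepsilon)/(\varepsilon|\nabla H(y)|_2)$, and otherwise put $\nu=0$. By \eqref{eq:jac}, with $f_\lambda$, $a_\lambda$, $\Delta f$ and $\nabla H$ evaluated at $(t,y)$,
\[
\dot y=f_\lambda+u-\dot\theta\,\nn+O(\varepsilon),\quad
\dot\lambda=\nu(a_\lambda+w),\quad
\dot v=\big(Df_\lambda+\nu\Delta f\nabla H+o(1)\big)v,
\]
where $w=\nabla H\,u+O(\varepsilon)$. We may assume that $|w|\le1/\kappa$.

We claim that $\dot N_{\nu,w}\le(-c+o(1))N$ at $(t,y,\lambda,v)$. This follows directly from \eqref{eq:c1}--\eqref{eq:c3} unless $0<\lambda<1$ and $\nu<\kappa$. In that case $\alpha'(\theta/\varepsilon)=O(\varepsilon)$, so $\lambda$ is within $o(1)$ of $0$ or $1$. Conditions \eqref{eq:c1} and \eqref{eq:c2}, upper semicontinuity, compactness and homogeneity in $v$ then give $\dot N_{0,w}=\dot N_{0,0}\le(-c+o(1))N$. Also $\dot N_{\kappa,w}\le-cN$, and the claim follows by convexity in $\nu$. Thus, for a constant $L$,
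\begin{equation}
\label{eq:decay}
\frac{d}{dt}N(t,y,\lambda,v)\le\big(-c+o(1)+L|u|+L|\dot\theta|\big)N .
\end{equation}

To control $\dot\theta$, let
\[
B(t)=\int_0^{\theta(t)}\nn(z)^Tf_{\alpha(r/\varepsilon)}(t,z)\,dr .
\]
Then $B=O(\varepsilon)$ and $\dot B=\dot\theta\,\nn^Tf_\lambda+O(\varepsilon)$. At almost every time, $\dot\theta=0$ or $\dot\theta=\nn^T\dot z$. Hence $\dot\theta^2=\dot B+\dot\theta\,\nn^Tu+O(\varepsilon)$. Fix $\gamma>0$ and suppose that $|u|\le\gamma$ and $|\nn^Tu|\le\gamma$. Then $\dot\theta^2\le2\dot B+\gamma^2+O(\varepsilon)$, so
\[
|\dot\theta|\le\frac\gamma2+\frac{\dot\theta^2}{2\gamma}\le\gamma+\frac{\dot B+O(\varepsilon)}{\gamma}.
\]
Insert this in \eqref{eq:decay} and integrate. Choosing first $\gamma$ and then $\varepsilon$ small proves the bound. In the periodic case all the estimates are uniform in $t$.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:suff}.}
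Fix $t_1>t_0$, $\eta>0$ and $x_0\in\cC$. By Lemmas~\ref{lem:var} and~\ref{lem:tube}(ii), every solution from $x_0$ is the limit on $[t_0,t_1]$ of the solutions of $\dot z=g_\varepsilon(t,z)$ from $x_0$. It is therefore unique. Apply Lemma~\ref{lem:tube}(i) to these regularized solutions, with $d=0$, and let $\varepsilon\to0$. For all $y_0\in\cC$ close enough to $x_0$ we get
\[
|x(t_1)-y(t_1)|\le(1+\eta)\frac{m_2}{m_1}e^{-(c-\eta)(t_1-t_0)}|x_0-y_0| .
\]
This pointwise Lipschitz bound holds at every point of a curve that realizes $K$-reachability. Integrating it along the curve and letting $\eta\to0$ completes the proof.
\end{pf*}

\paragraph*{Example 1}
On $\RR^2$, take $H=x_2$ and
\[
f^+=\begin{bmatrix}-x_1\\2\sin x_1-x_2\end{bmatrix},\qquad f^-=\begin{bmatrix}-x_1\\1-x_2\end{bmatrix}.
\]
There is sliding where $\sin x_1<0$. At $x_1=\pi/2$ the matrix $\Delta f\nabla H$ has the eigenvalue $1$, so its measure is positive in every norm and Theorem~\ref{thm:fiore} does not apply. Let $N=2|v_1|+|v_2|/(1+2\lambda)$. On $\Sigma$ we have $a_\lambda=1+\lambda\Delta a$ with $\Delta a\le1$. Hence, in each of the cases \eqref{eq:c1}--\eqref{eq:c3} with $\kappa=2$,
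\[
\dot N_{\nu,w}\le-N+\frac{2\lambda}{1+2\lambda}|v_1|+\nu\,\frac{\Delta a-2-2w}{(1+2\lambda)^2}|v_2|\le-\frac23N .
\]
By Theorem~\ref{thm:suff}, \eqref{eq:ies} holds on $\RR^2$ in the $\ell_1$-norm with $K=6$ and $c=2/3$.

\subsection{Necessary conditions}
The converse uses the following nondegeneracy hypothesis:
\begin{equation}
\label{eq:nd}
\text{there is no }(t,x)\in\RR\times(\Sigma\cap\cC)\text{ at which }f^+=f^-\text{ and }a^+=0 .
\end{equation}
It holds whenever the jump $\Delta f$ does not vanish on $\Sigma$. It is also weaker than the hypothesis $(a^+,a^-)\ne(0,0)$, under which regularized solutions are compared with Filippov solutions by \citet{fiore} and \citet{liu}.

\begin{theorem}
\label{thm:conv}
Let \eqref{eq:sys} be periodic, let $\cC\subset U$ be compact, connected and forward invariant, and assume \eqref{eq:nd}. For $\bar c>0$ the following are equivalent.
\begin{enumerate}
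\item[(a)] For every $c\in(0,\bar c)$, system \eqref{eq:sys} is robustly IES near $\cC$ with rate $c$.
\item[(b)] For every $c\in(0,\bar c)$, some neighbourhood of $\cC$ carries a layer norm with rate $c$ and with the period of the system.
\item[(c)] For every $c\in(0,\bar c)$, the regularization \eqref{eq:st} is robustly IES near $\cC$ with rate $c$.
\end{enumerate}
In particular, if (c) holds for one transition function, it holds for all of them.
\end{theorem}

\begin{theorem}
\label{thm:aut}
In addition to the hypotheses of Theorem~\ref{thm:conv}, let \eqref{eq:sys} be autonomous, and let neither $f^+$ nor $f^-$ vanish on $\Sigma\cap\cC$. Then (a), (b) and (c) are also equivalent to each of the statements obtained by deleting ``robustly'' from (a) and (c). The layer norm can be taken independent of $t$.
\end{theorem}

For the rest of this subsection we assume the hypotheses of Theorem~\ref{thm:conv}, and that \eqref{eq:sys} is IES near $\cC$. Let $\Gamma=\RR\times(\Sigma\cap\cC)$, and let $Z\subseteq\Gamma$ be the set where $a^+a^-\le0$. Both sets are compact modulo the period. We first show that Filippov's classical uniqueness condition is forced.

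\begin{lemma}
\label{lem:fil}
At every point of $\Gamma$, $a^+<0$ or $a^->0$. Consequently $a^+\le0\le a^-$ and $\Delta a<0$ on $Z$.
\end{lemma}
\begin{pf*}{Proof.}
Suppose that $a^+\ge0\ge a^-$ at $(t_*,x_*)\in\Gamma$. Then $\Delta f\ne0$ there, by \eqref{eq:nd}. Let $x^\pm$ solve $\dot x=f^\pm$ with $x^\pm(t_*)=x_*\pm Rr^2\nabla H(x_*)^T$. For small $r\le1/R$ we have $\pm\frac{d}{dt}H(x^\pm)\ge-Cr$ on $[t_*,t_*+r]$, with $C$ independent of $R$. So, for a fixed large $R$ and all small $r$, the curves $x^\pm$ stay in $\cS^\pm$ and solve \eqref{eq:sys}. Their distance grows from $O(r^2)$ to $r|\Delta f(t_*,x_*)|+O(r^2)$, contrary to \eqref{eq:ies}.
\end{pf*}

Choose a smooth periodic cutoff $\chi(t,x)\in[0,1]$, supported in $\{\Delta a<0\}$ and compactly supported in $x$, with $\chi=1$ on a periodic open neighbourhood $\Omega$ of $Z$. Choose a periodic $C^1$ field $b$, compactly supported in $x$, with $b=\Delta f/\Delta a$ on the support of $\chi$. Put
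\[
\Pi=I-b\,\nabla H .
\]
On the support of $\chi$, this is the projection onto $\ker\nabla H$ along $\Delta f$.

For a large integer $k$, let $\cG_k$ be the set of $(x,\lambda)\in\cC_{1/k}\times[0,1]$ that satisfy one of the conditions
\[
|H(x)|<\tfrac1k;\qquad H(x)>0\text{ and }\lambda>1-\tfrac1k;\qquad H(x)<0\text{ and }\lambda<\tfrac1k .
\]
It is relatively open in $U\times[0,1]$ and contains the part of $\cG$ over $\cC_{1/k}$.

\begin{definition}
A \emph{pseudo-orbit of level $k$} and duration $T\ge0$ consists of a Lipschitz path $p(s)=(t,x,\lambda)(s)\in\RR\times\cG_k$, on an interval of length $T$, and bounded measurable functions $\nu\ge0$ and $w$, such that $|w|\le1/k$ and
\begin{equation}
\label{eq:rules}
\nu=0\ \text{ where }|H(x)|\ge\tfrac1k,\qquad\nu\ge k\ \text{ where }\tfrac1k\le\lambda\le1-\tfrac1k .
\end{equation}
Its \emph{defect} is $J=\int|d|\,ds$, where $d=\dot p-(1,f_\lambda,\nu(a_\lambda+w))$ and $|(t,x,\lambda)|=|t|+|x|+|\lambda|$. Its \emph{matrix} $M$ is the transition matrix, over the whole interval, of
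\begin{equation}
\label{eq:lin}
\dot v=(Df_\lambda+\nu\,\Delta f\,\nabla H)\,v .
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:apriori}
There is $C$ such that every pseudo-orbit of sufficiently large level satisfies $\|M\|\le Ce^{C(T+J)}$. The bound persists if, on a measurable set of times at which $(t,x)\in\Omega$, the term $\nu\Delta f\nabla H$ is omitted from \eqref{eq:lin} and $v$ is replaced by $\Pi v$ finitely often.
\end{lemma}
\begin{pf*}{Proof.}
The function
\[
N_*=\chi\,\big(|\Pi v|+|\nabla Hv|\big)+(1-\chi)\,e^{-Ra^-\lambda}|v|
\]
is comparable to $|v|$. Consider the motion $\lambda'=a_\lambda+w$, $v'=\Delta f\nabla Hv$ at fixed $(t,x)$. Where $\chi>0$, it preserves $\Pi v$ and does not increase $|\nabla Hv|$, since $\Delta a<0$. Near $\Gamma$ and outside $\Omega$, the product $a^-a_\lambda$ has a positive lower bound. So the second term of $N_*$ does not increase either, if $R$ is large and $w$ is small.

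At a large level, $\nu>0$ only near $\Gamma$. Hence $\frac{d}{ds}N_*\le C(1+|d|)N_*$ along a pseudo-orbit, which proves the bound. For the last assertion, note that on $\Omega$ the function $N_*$ is independent of $\lambda$ and is not increased by $\Pi$.
\end{pf*}

The next lemma says that a variational equation with projections depends continuously on the set of projection times. Sets converge in the Hausdorff sense, and convergence to $\emptyset$ means being eventually empty.

\begin{lemma}
\label{lem:reset}
Let $(\bar x,\bar\lambda)$ satisfy \eqref{eq:sys} on $[s_0,s_1]$ with $u=0$. Let $(t_k,x_k)$ be Lipschitz and let $\lambda_k\in[0,1]$ be measurable, with
\[
(t_k,x_k)\to(s,\bar x)\text{ uniformly},\quad\lambda_k\overset{*}{\rightharpoonup}\bar\lambda,\quad(\dot t_k,\dot x_k)-(1,f_{\lambda_k})\to0\text{ in }L^1 .
\]
Let $F_k\to F$ be closed subsets of $[s_0,s_1]$, with $(t_k,x_k)\in\Omega$ on $F_k$. Let $v_k$ be right-continuous and of bounded variation, with $v_k(s_0)\to v^0$ and
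\begin{equation}
\label{eq:reset}
dv_k=Df_{\lambda_k}v_k\,ds+b\,d\vartheta_k,\qquad\nabla H\,v_k=0\text{ on }F_k,
\end{equation}
where $\vartheta_k$ is a signed measure carried by $F_k$ and the coefficients are evaluated at $(t_k,x_k)$. Suppose that $s_1$ is not an isolated point of $F$. Then $v_k(s_1)$ converges to a limit determined by $\bar x$, $\bar\lambda$, $F$ and $v^0$. If $s_0\in F$, the limit depends on $v^0$ only through $\Pi v^0$.
\end{lemma}
\begin{pf*}{Proof.}
Put $P_k=\Pi Df_{\lambda_k}+\frac{d}{ds}\Pi$ and $Q_k=\nabla H\,Df_{\lambda_k}+\frac{d}{ds}\nabla H$. Up to terms tending to zero in $L^1$, these are affine in $\lambda_k$ with uniformly convergent coefficients. So they converge weakly in $L^1$ to limits determined by $(\bar x,\bar\lambda)$, and $\|P_k\|+\|Q_k\|\le C+\gamma_k$ with $0\le\gamma_k\to0$ in $L^1$.

Since $\Pi b=0$ on $F_k$, we have $d(\Pi v_k)=P_kv_k\,ds$ on the whole interval. Off $F_k$ we also have $d(\nabla Hv_k)=Q_kv_k\,ds$. Let $\tau_k(s)$ be the last point of $F_k\cup\{s_0\}$ in $[s_0,s]$. Let $\iota_k(s)=1$ if $F_k\cap[s_0,s]=\emptyset$, and $\iota_k(s)=0$ otherwise. From $v=\Pi v+b\nabla Hv$ we get
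\[
v_k(s)=(\Pi v_k)(s_0)+\int_{s_0}^sP_kv_k+b\,\Big[\iota_k(s)(\nabla Hv_k)(s_0)+\int_{\tau_k(s)}^sQ_kv_k\Big].
\]

Define $\tau$ and $\iota$ from $F$ in the same way. Then $\tau_k(s)\to\tau(s)$ and $\iota_k(s)\to\iota(s)$, except possibly at the countably many points of $F$ that are isolated from the left. By Picard iteration, the integral equation with the limiting data has a unique bounded solution $v$. Subtracting the two equations gives
\[
|v_k-v|(s)\le r_k(s)+C\int_{s_0}^s(1+\gamma_k)|v_k-v| ,
\]
where the $r_k$ are uniformly bounded and tend to zero at every non-exceptional $s$. The point $s_1$ is not exceptional, so Gronwall's inequality and dominated convergence give $v_k(s_1)\to v(s_1)$. Finally, if $s_0\in F$ then $\iota\equiv0$.
\end{pf*}

We can now prove the central estimate.
\begin{proposition}
\label{prop:key}
Suppose that \eqref{eq:sys} is robustly IES near $\cC$ with rate $c$. There is $K_1$ such that, for every $T>2$ and every sequence of pseudo-orbits of duration $T$ with levels $k\to\infty$ and defects $J_k\to0$,
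\begin{equation}
\label{eq:key}
\limsup_{k\to\infty}\|M_k\|\le K_1e^{-cT}.
\end{equation}
\end{proposition}
\begin{pf*}{Proof.}
We may assume that $\|M_k\|$ converges, and we pass to subsequences freely.

\emph{Step 1: the limiting solution.}
Shift $t_k$ by multiples of the period, and translate the parameter $s$. By compactness, $(t_k,x_k)\to(s,\bar x(s))$ uniformly and $\lambda_k\overset{*}{\rightharpoonup}\bar\lambda$ on an interval $\cI$ of length $T$. The limit satisfies \eqref{eq:sys} with $u=0$, and $\bar x$ lies in $\cC$. Put
\[
h=H(\bar x),\quad E=\{h=0\},\quad E_0=\{s:(s,\bar x(s))\in Z\},\quad E_c=E\setminus E_0 .
\]
The set $E_0$ is compact. Outside any neighbourhood of $E$, we have $\nu_k=0$ for large $k$.

The set $E_c$ of crossing times is finite. Indeed, by Lemma~\ref{lem:fil}, each point of $E$ has a neighbourhood in which, say, $a^->0$ along $\bar x$; the case $a^+<0$ is symmetric. In this neighbourhood $\dot h>0$ wherever $h<0$, so $h$ cannot become negative after a zero. But $h<0$ just before any crossing time in it. Hence it contains at most one crossing time, and $E$ is compact.

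\emph{Step 2: replacing the singular term by projections.}
Take an open neighbourhood $\mathcal O$ of $E_0$ in $\cI$ whose closure misses $E_c$, and such that $(s,\bar x(s))\in\Omega$ on this closure. Let $\omega_k=-\nu_k\Delta a\ge0$ on $\mathcal O$, and $\omega_k=0$ elsewhere. On $\mathcal O$, for large $k$,
\[
\nu_k\Delta f\nabla H=\omega_k(\Pi-I).
\]
For a finite set $S\subset\mathcal O$, let $M_k^S$ be the transition matrix obtained by omitting this term on $\mathcal O$ and applying $\Pi$ at the times in $S$. Iterated variation of constants gives
\[
M_k=e^{-\int\omega_k}\sum_{i\ge0}\int_{\sigma_1<\dots<\sigma_i}\omega_k(\sigma_1)\cdots\omega_k(\sigma_i)\,M_k^{\{\sigma_1,\dots,\sigma_i\}}\,d\sigma .
\]
Thus $M_k$ is the expectation of $M_k^S$ when $S$ is a Poisson process of intensity $\omega_k$.

We may assume that the integral of $\omega_k$ over each interval with rational ends has a limit in $[0,\infty]$. List the intervals for which the limit is infinite. The process misses an interval with probability $\exp(-\int\omega_k)$, the integral being over that interval. So, if $i_k\to\infty$ slowly enough, $S$ meets each of the first $i_k$ listed intervals with probability tending to one. The matrices $M_k^S$ are uniformly bounded by Lemma~\ref{lem:apriori}. We can therefore choose finite sets $F_k\subset\{\omega_k>0\}$ that meet these intervals and satisfy
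\begin{equation}
\label{eq:select}
\|M_k\|\le\|M_k^{F_k}\|+o(1).
\end{equation}
We may assume that $F_k\to F$. Then $F\subseteq E_0$, and $F$ meets the closure of every listed interval. Hence \emph{each point of $E_0\setminus F$ has a neighbourhood on which $\int\nu_k$ is bounded}.

\emph{Step 3: away from $F\cup E_c$ the mode does not change.}
We show that, near each interior point $\tau$ of $\cI$ outside $F\cup E_c$, either $\bar\lambda=0$ a.e.\ or $\bar\lambda=1$ a.e. This is clear if $\tau\notin E$. Let $\tau\in E_0\setminus F$, and let $\int\nu_k\le m$ on a neighbourhood of $\tau$. There $\lambda_k(1-\lambda_k)\to0$ in measure, by \eqref{eq:rules}. Moreover $|\dot\lambda_k|\le C\nu_k+|d_k|$, so the $\lambda_k$ have uniformly bounded variation. By Helly's theorem, a subsequence converges a.e.\ to $\bar\lambda$, which is a.e.\ equal to a step function with values in $\{0,1\}$.

Suppose that $\bar\lambda=0$ just before $\tau$ and $\bar\lambda=1$ just after it. After $\tau$ we have $h\ge0$ and $\dot h=a^+$. Since $a^+\le0$ on $Z$, it follows that $a^+=0$ at $\tau$. Put $q_k=1-\lambda_k$, so that $a_{\lambda_k}=a^+-q_k\Delta a$. On $[\tau-r,\tau+r]$,
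\[
|\dot q_k|\le\nu_k\big(Cq_k+Cr+o(1)\big)+|d_k| .
\]
Gronwall's inequality, applied backwards, gives
\[
q_k(\tau-r)\le e^{Cm}\big(q_k(\tau+r)+Cmr+o(1)\big).
\]
In the limit, $1\le Cme^{Cm}r$ for almost every small $r$, which is impossible. The opposite jump is excluded in the same way, with $q_k=\lambda_k$ and $a^-$.

\emph{Step 4: a nearby solution with finitely many switchings.}
Choose interior points $s_0<s_1$ of $\cI$, within distance $1$ of its left and right ends, and outside the nowhere dense set $E_c\cup\partial F$. Around the crossing times in $(s_0,s_1)$ fix disjoint closed \emph{crossing intervals}, contained in $(s_0,s_1)$ and disjoint from the closure of $\mathcal O$. Call the components of $[s_0,s_1]\setminus(F\cup E_c)$ \emph{gaps}. By Step 3, on each gap either $\bar\lambda=1$ and $h\ge0$, or $\bar\lambda=0$ and $h\le0$. In particular $h$ is $C^2$ on its closure.

Let $\ell\mapsto\Psi(t,x,\ell)$ be the flow of $b(t,\cdot)$ through $x$, with $t$ frozen. For large $j$ we define
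\[
y_j(s)=\Psi\big(s,\bar x(s),\ell(s)\big),\qquad s\in[s_0,s_1],
\]
with a small continuous function $\ell$ specified below. On $\mathcal O$ we have $H(y_j)=h+\ell$, because $\nabla H\,b=1$ in $\Omega$.

On $F$, and on all gaps shorter than $1/j$, put $\ell=-h$. For large $j$ these gaps lie in $\mathcal O$ and have both ends in $F$. Finitely many gaps remain. Let one of them have ends $\sigma<\sigma'$ and $\bar\lambda=1$; if $\bar\lambda=0$, reverse the signs of $h$ and $\ell$. Take a smooth function $\psi\ge0$ on $[\sigma,\sigma']$ that vanishes on the crossing intervals, has a simple zero at each end belonging to $F$, and is positive elsewhere. If $\sigma\in F$, let $\zeta$ be a smooth cutoff equal to $1$ near $\sigma$ and supported in $[\sigma,\sigma')\cap\mathcal O$. Otherwise let $\zeta=0$. For small $\eta>0$, put
\[
\ell=\max\{-h,\ \eta\psi-\eta^3\zeta\}.
\]
If $\sigma\in F$, then $\dot h(\sigma+)=0$, because $h\ge0$ on the gap and $a^+\le0$ on $Z$. The function $h+\eta\psi-\eta^3\zeta$ is then negative at $\sigma$, has positive derivative on $[\sigma,\sigma+C\eta^2]$, and is positive on $[\sigma+C\eta^2,\sigma')$, for a suitable $C$. So $y_j$ stays on $\Sigma$ for a short time after $\sigma$ and leaves transversally. If $\sigma'\in F$, then $y_j$ arrives transversally at $\sigma'$, since $\dot h(\sigma'-)\le0$ and $\dot\psi(\sigma')<0$. On the crossing intervals $y_j=\bar x$. Outside these and $\mathcal O$, the function $|h|$ has a positive lower bound, so $y_j$ is on the same side of $\Sigma$ as $\bar x$.

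Consequently $F^j=\{s\in\mathcal O\cap[s_0,s_1]:y_j(s)\in\Sigma\}$ is a finite union of closed intervals of positive length. Take $\eta$ so small that $|\ell|+|\dot\ell|\le1/j$ off $F^j$ and that the delayed departures add at most $1/j$ to the length of $F^j$. Then $y_j\to\bar x$ uniformly, $F^j\to F\cap[s_0,s_1]$, and the measure of $F^j\setminus F$ tends to zero.

Next we find the input. Near $Z$ let $\lambda^s=-a^-/\Delta a$, so that $f_{\lambda^s}=\Pi f^-$. On $Z$ we have $\lambda^s\in[0,1]$. On $F^j$, let $\lambda^j$ be the point of $[1/j,1-1/j]$ nearest to $\lambda^s(s,y_j)$, and elsewhere let $\lambda^j=\bar\lambda$. Then $y_j$ solves \eqref{eq:sys} with the input
\[
u_j=\dot y_j-f_{\lambda^j}(s,y_j).
\]
Off $F^j$, this tends to zero uniformly, since $\Psi$ is $C^1$ and $\Psi(t,x,0)=x$. On $F^j$ we have $y_j=\pi(s,\bar x)$, where $\pi(t,x)=\Psi(t,x,-H(x))$. Near $Z$ the map $\pi$ is constant along the flow lines of $b$, so $D\pi\,\Delta f=0$. Hence $\dot y_j=(\partial_t\pi+D\pi\,f^-)(s,\bar x)$ is continuous on each interval of $F^j$. On $\Sigma$ we have $\partial_t\pi=0$ and $D\pi=\Pi$, so $\dot y_j=f_{\lambda^s}(s,y_j)+o(1)$ uniformly.

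Thus $u_j$ is piecewise continuous and $\|u_j\|_\infty\to0$. Also $\lambda^j\to\bar\lambda$ in $L^1$, because $\dot h=0$, and hence $\bar\lambda=\lambda^s$, a.e.\ on $F$. Finally, $\nabla H\dot y_j=0$ on $F^j$ gives
\begin{equation}
\label{eq:strict}
\nabla H(f^++u_j)=(1-\lambda^j)\Delta a<0<-\lambda^j\Delta a=\nabla H(f^-+u_j).
\end{equation}

\emph{Step 5: the variation along $y_j$.}
Let $v_k$ solve the equation that defines $M_k^{F_k}$, starting from a unit vector at which the norm of this matrix is attained. By Lemma~\ref{lem:apriori} and \eqref{eq:select}, we may assume that
\begin{equation}
\label{eq:ends}
v_k(s_0)\to v^0,\qquad|v^0|\le C_0,\qquad\|M_k\|\le C_0|v_k(s_1)|+o(1),
\end{equation}
with $C_0$ independent of $T$ and of the sequence. Let $\hat v=v^0$ if $s_0\notin F$, and $\hat v=\Pi v^0$ if $s_0\in F$.

Fix a large $j$. Let $y^r$ be the solutions with input $u_j$ from initial points $y_j(s_0)+r\hat v+o(r)$, chosen on $\Sigma$ if $s_0\in F$. Robust stability gives $y^r-y_j=O(r)$. We follow $v^j=\lim_{r\downarrow0}(y^r-y_j)/r$ through the finitely many phases of $y_j$.
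\begin{itemize}
\item Off $\Sigma$, we have $\dot v^j=Df_{\lambda^j}v^j$. At a crossing, $v^j$ is multiplied by the saltation matrix of $\bar x$.
\item Let $\sigma'$ be a time of arrival in $F^j$. By transversality, the two solutions use the same mode until $\sigma'-O(r)$. By \eqref{eq:strict}, both are on $\Sigma$ at $\sigma'+O(r)$. In between, their difference changes by a multiple of $b(\sigma',y_j(\sigma'))$ and becomes tangent to $\Sigma$, in each case up to $O(r^2)$. So $v^j$ is multiplied by $\Pi$.
\item On $F^j$, both solutions slide according to the equation $\dot y=\Pi(f^-+u_j)$, which is $C^1$ in $y$. Its right side has the form $f_{\lambda(s,y)}+u_j$. So $v^j$ is tangent to $\Sigma$, and $\dot v^j-Df_{\lambda^j}v^j$ is a multiple of $b$.
\item Just after a departure into $\cS^+$, we have $\nabla H(f^-+u_j)>\nabla H(f^++u_j)>0$, since $\Delta a<0$. The two solutions therefore leave $\Sigma$ at the same instant, and $v^j$ is continuous. Departures into $\cS^-$ are symmetric.
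\end{itemize}
Thus, outside the crossing intervals, the right-continuous version of $v^j$ satisfies \eqref{eq:reset} with the set $F^j$. The time $s_1$ is not a switching time, so \eqref{eq:ies} gives
\begin{equation}
\label{eq:true}
|v^j(s_1)|\le Ke^{-c(s_1-s_0)}|\hat v| .
\end{equation}

\emph{Step 6: comparison.}
Consider the crossing interval around $\tau\in E_c$, with $a^\pm>0$, say. Outside an interval that shrinks to $\tau$, we have $\nu_k=0$ and $|\lambda_k-\bar\lambda|<1/k$. Inside it, $\dot\lambda_k=\nu_k(a_{\lambda_k}+o(1))+O(|d_k|)$, with the coefficients frozen at $(\tau,\bar x(\tau))$. Dividing by $a_{\lambda_k}$ and integrating, we get
\[
\int\nu_k\to m_\tau:=\int_0^1\frac{d\lambda}{a_\lambda}.
\]
The limiting jump matrix is therefore $\exp(m_\tau\Delta f\nabla H)$. It fixes tangent vectors. It maps $f^-$ to $f^+$, because $v=f_\lambda$ solves $dv/d\lambda=\Delta f\nabla Hv/a_\lambda$. So it is the saltation matrix, and on each crossing interval the transition matrices for $v_k$ converge to the one for $v^j$.

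On each remaining subinterval of $[s_0,s_1]$, the ends avoid $\partial F$. The traces of $F_k$ and $F^j$ on it thus both converge to the trace of $F$, and Lemma~\ref{lem:reset} applies to both sequences. Proceeding from left to right, we conclude that $\lim_kv_k(s_1)=\lim_jv^j(s_1)$. Since $\Pi$ is bounded and $s_1-s_0\ge T-2$, \eqref{eq:ends} and \eqref{eq:true} give \eqref{eq:key}.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:conv}.}
Lemmas~\ref{lem:var} and~\ref{lem:transfer} show that (b) implies (a). If (c) holds, differentiating \eqref{eq:ies} with respect to the initial point gives \eqref{eq:B}, and Lemma~\ref{lem:transfer} again gives (a).

Now assume (a). Let $0<c'<c<\bar c$, and choose $T_0>2$ with $K_1e^{-cT_0}<e^{-c'T_0}$. By Proposition~\ref{prop:key}, there is a large $k$ such that $\|M\|\le e^{-c'T_0}$ for all pseudo-orbits of level $k$, duration $T_0$ and defect $J\le1/k$. For those with $J>1/k$, Lemma~\ref{lem:apriori} gives $\|M\|\le e^{-c'T_0+LJ}$ if $L$ is large enough. Cut an arbitrary pseudo-orbit into pieces of duration $T_0$ and a shorter remainder, and use Lemma~\ref{lem:apriori} on the remainder. This yields $K_2$ such that
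\begin{equation}
\label{eq:global}
\|M\|\le K_2\,e^{-c'T+LJ}\qquad\text{for all pseudo-orbits of level }k .
\end{equation}

To prove (c), fix any transition function and let $z$ solve $\dot z=f_\varepsilon(t,z)+u$ in $\cC_{1/k}$. Put
\[
\lambda=\alpha(H(z)/\varepsilon),\qquad\nu=\alpha'(H(z)/\varepsilon)/\varepsilon,\qquad w=\nabla H(z)\,u .
\]
For small $\varepsilon$ and $\|u\|_\infty$ this is a pseudo-orbit of level $k$, because $\alpha'$ has a positive minimum on $\{1/k\le\alpha\le1-1/k\}$. Its defect is $\int|u|$, and its matrix is $\Phi$. So \eqref{eq:global} gives \eqref{eq:B} with rate $c'-L\delta$ for $\|u\|_\infty\le\delta$. This rate can be made arbitrarily close to $\bar c$, and Lemma~\ref{lem:transfer} proves (c).

To prove (b), define for $p\in\RR\times\cG_k$
\begin{equation}
\label{eq:value}
N(p,v)=\sup\ e^{c'T-LJ}\,|Mv| ,
\end{equation}
where the supremum is over all pseudo-orbits of level $k$ that start at $p$. This is a norm in $v$, it is periodic in $t$, and $|v|\le N\le K_2|v|$. By concatenation, every pseudo-orbit from $p$ to $p'$ satisfies
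\begin{equation}
\label{eq:dp}
N(p',Mv)\le e^{-c'T+LJ}N(p,v).
\end{equation}

For nearby $p$ and $p'$, run through the segment between them in a time $T\to0$. Take $w=0$, with $\nu=k$ where $|H|<1/k$ and $\nu=0$ elsewhere. Then $M\to I$ and $J\to|p'-p|$, so $N(p',v)\le e^{L|p'-p|}N(p,v)$. Hence $N$ is locally Lipschitz. Extend it to be constant in $\lambda$ for $\lambda\le0$ and for $\lambda\ge1$. It is then a layer norm on $W=\cC_{1/k}$.

Finally, fix a point and constants $(\nu,w)$ as in one of \eqref{eq:c1}--\eqref{eq:c3}, with $\kappa=k$. Short integral curves of $\dot p=(1,f_\lambda,\nu(a_\lambda+w))$ from nearby points of $\RR\times\cG_k$ are pseudo-orbits with $J=0$. Together with \eqref{eq:lin}, their velocity tends to the direction in Definition~\ref{def:layer} as the starting point approaches the given point and the duration tends to zero. Since $N$ is locally Lipschitz, \eqref{eq:dp} gives $\dot N_{\nu,w}\le-c'N$. This proves (b).
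\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:aut}.}
If the regularization is IES near $\cC$ with rate $c$, then so is \eqref{eq:sys}, by Lemma~\ref{lem:transfer} with $\delta=0$. In deriving (b) and (c) from (a), we used robustness only through \eqref{eq:key}. So it suffices to deduce \eqref{eq:key}, with any rate $c'\in(0,c)$, from plain stability with rate $c$.

The images of $\cC$ under the flow are nested compact sets whose diameters tend to zero. They shrink to an equilibrium $x^*$, which attracts $\cC$ uniformly. When $\bar x\equiv x^*$, the proof of Proposition~\ref{prop:key} needs no input. Indeed, if $x^*\notin\Sigma$, we can take $y_j\equiv x^*$. If $x^*\in\Sigma$, then $f_{\bar\lambda}(x^*)=0$. As $f^\pm(x^*)\ne0$, this forces $\bar\lambda=\lambda^s\in(0,1)$. By Step 3 there are no gaps, so $y_j\equiv x^*$ and $u_j=0$ for large $j$.

Choose $T_0>2$ with $K_1e^{-cT_0}<e^{-c'T_0}$. By the case just treated, there is $k_1$ such that $\|M\|\le e^{-c'T_0}$ for all pseudo-orbits of duration $T_0$, level at least $k_1$ and defect at most $1/k_1$ that stay within $1/k_1$ of $x^*$.

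Now take any sequence as in Proposition~\ref{prop:key}. Its limit $\bar x$ is within $1/(2k_1)$ of $x^*$ after a time $T_1$ that depends neither on the sequence nor on $T$. After that time, cut the pseudo-orbits into pieces of duration $T_0$ and apply the preceding bound. On the initial part and on the remainder, apply Lemma~\ref{lem:apriori}. This gives \eqref{eq:key} with rate $c'$ and a new constant. Lastly, for an autonomous system the function \eqref{eq:value} does not depend on $t$.
\end{pf*}

\section{Application to PWA systems}
\label{sec:pwa}
Two PWA systems show that the hypotheses on $f^\pm$ in the converse theorems cannot be omitted.

\paragraph*{Example 2}
Theorem~\ref{thm:conv} fails without \eqref{eq:nd}. Let $n=1$, $H=x$, $f^+=-x$, $f^-=-Rx$ with $R>1$, and $\cC=\{0\}$. The layer norm $|v|$ has rate $1$. On the other hand,
\[
f_\varepsilon'(\varepsilon s)=-R+(R-1)\,(s\alpha(s))' .
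\]
The function $(s\alpha)'$ has mean $1$ on $[0,1]$ and equals $\alpha(0)<1$ at $0$, so it exceeds $1$ at some $s_*$. For large $R$, the input $u=-f_\varepsilon(\varepsilon s_*)=O(\varepsilon)$ therefore makes $\varepsilon s_*$ an unstable equilibrium of the regularized system. Thus (b) holds and (c) fails for this transition function. The example also explains why Theorem~\ref{thm:suff} is proved with $g_\varepsilon$ instead of $f_\varepsilon$.

\paragraph*{Example 3}
Theorem~\ref{thm:aut} can fail at a boundary equilibrium. Let $H=x_2$, $\cC=\{0\}$ and
\[
f^+=\begin{bmatrix}x_1-x_2\\x_1+x_2\end{bmatrix},\qquad f^-=\begin{bmatrix}2\\1\end{bmatrix}.
\]
The jump does not vanish on $\Sigma$. Solutions from a small ball about $0$ enter $\bar\cS^+$ within time $1$ and remain there. In $\cS^+$ they turn about the origin at unit angular speed. So they stay small, and by time $5$ they lie on the half-line $\{x_1\le0,\ x_2=0\}$. There they obey $\dot x_1=-x_1/(1-x_1)$, which contracts with rate $1/2$ near $0$.

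In the norm $|v_1|+3|v_2|$ we have $\mu(\Delta f\nabla H)=0$ on $\Sigma\cap\{x_1<1/2\}$. Theorem~\ref{thm:suff}, applied with a negative rate, gives a Lipschitz bound for the flow up to time $5$. The system is therefore IES near $\cC$. It is not robustly IES, since the input $u=(\delta,-\delta)^T$ creates an unstable focus at $(0,\delta)^T$. By Theorem~\ref{thm:conv}, no periodic layer norm near $\cC$ has a positive rate.

\subsection{Relay feedback systems}
Consider
\[
\dot x=Ax-\beta\,\mathrm{sgn}(\gamma^Tx)+r(t),
\]
with nonzero vectors $\beta,\gamma$ and a periodic $C^1$ forcing $r$. Here $\Delta f=-2\beta\neq0$, so \eqref{eq:nd} always holds. Theorem~\ref{thm:conv} thus applies near every compact, connected, forward-invariant set. The matrix $A$ need not be Hurwitz for the equivalent conditions to hold.

\paragraph*{Example 4}
For $\dot x=x-\mathrm{sgn}(x)$, both modes are expanding in every constant norm. On the forward-invariant set $W=(-1/2,1/2)$, take $N=e^{4(2\lambda-1)x}|v|$. In the two modes,
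\[
\dot N_{0,0}=(4|x|-3)N\le-N ,
\]
and on $\Sigma$, for $\nu\ge1$,
\[
\dot N_{\nu,w}=\big(1-2\nu-4(2\lambda-1)^2\big)N\le-N .
\]
Theorem~\ref{thm:suff} gives \eqref{eq:ies} in $W$ with rate $1$.

\section{Conclusions}
\label{sec:conclusions}
Letting the norm depend on the Filippov parameter extends the matrix measure criterion for bimodal systems, while keeping its form of one condition per mode and one on the switching manifold. For periodic systems satisfying \eqref{eq:nd}, near a compact, connected, forward-invariant set, the extended criterion and the regularization method both characterize robust incremental exponential stability, with arbitrarily small loss of rate. If the system is also autonomous and $f^\pm$ do not vanish on $\Sigma\cap\cC$, they characterize plain incremental exponential stability.

The norm constructed in the converse is only shown to be locally Lipschitz. We have not settled whether (a) implies (b) in Theorem~\ref{thm:conv} when \eqref{eq:nd} fails, and we have not treated intersecting switching manifolds.

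\end{document}
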